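# Can a Voting Coalition Be Traced by Symmetry? A Short Proof with Nested Fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

A host holding several fingerprinted copies of a model can hide them by answering only when they agree, or by taking a majority vote. The main theorem of the OML position paper (Proposition B.1) states that $O((K^2\log N+K^4\log K)\log(1/\delta))$ fingerprints identify such a coalition among $N$ models with probability $1-\delta$. The coalition has at most $K$ models under unanimous response and at most $2K-1$ under majority voting. We give one short proof for both attacks, with the smaller bound $O(K^2\log(N/\delta))$. We assume that copies lacking a fingerprint agree on its key, and that tied votes are settled by a fair coin or always in the same direction. The proof uses only symmetry, Markov's inequality and a union bound. The same counting also proves the paper's other proposition, which identifies one member of a worst-case coalition under the marking assumption.

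## 1. Introduction and Motivation - Why Another Proof?

### 1.1. Coalitions of Fingerprinted Models

An owner who distributes a model can train secret (key, response) pairs, called fingerprints, into each copy. Querying a public service with the keys then shows which copy it runs. A host with several copies can resist this check by comparing their outputs before it replies.

The position paper on Open, Monetizable, and Loyal AI (OML; see also Z. Cheng et al., 2024) counters this attack by sharing each fingerprint among many copies. It states two results. Proposition B.1 recovers the entire coalition under unanimous response or majority voting. Proposition B.2 recovers one member under a worst-case strategy. We take the first as the main theorem and prove both.

### 1.2. Proof Landscape

The closest existing arguments are of two kinds.

* **Elimination.** Under unanimous response, a target response clears every model that lacks the fingerprint. The OML proof applies this step repeatedly and tracks the surviving candidates through two regimes, using hypergeometric and binomial tail bounds. The COMP decoder from group testing performs the elimination in a few lines (Chan et al., 2012; Aldridge et al., 2019). Under majority voting the step is invalid, because a member that lacks the fingerprint can be outvoted.

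* **Tuned sampling.** Majority voting is an instance of threshold group testing (Damaschke, 2006; Chan et al., 2013; De Marco et al., 2020). One chooses the density of a random test so that the number of members in it is near the threshold, and then estimates how often a single member changes the outcome. Laarhoven (2014) and X. Cheng et al. (2021) develop tuned designs for general response rules, with the rule and the coalition size known.

The shortest complete proof that we can assemble from these works treats the two attacks separately. It needs a density and a probability estimate for each, and it runs both designs if the attack is unknown.

### 1.3. New Approach: Nested Fingerprints

Give each model a random label, and put the $\ell$-th fingerprint into the models whose label is at most $\ell$. Consider the first fingerprint that draws its target response. Under unanimous response, its index is the **maximum** of the members' labels. Under majority voting among an odd number of members, it is their **median**.

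In both cases the index is the label of some member, and by symmetry all members are equally likely to have that label. An outsider has it only by chance. Repeating the experiment and counting matches therefore reveals the coalition.

**Origin of the ideas.** The nested fingerprints are the inner code of Boneh & Shaw (1998) without its repeated columns, and those authors also compose that code with random labels. Counting matches of random labels is due to Chor et al. (1994). The symmetry step is the observation that equal voters are equally likely to be pivotal in a random order (Shapley & Shubik, 1954). Tests that report the first defective item of an ordered list are studied by Mirza et al. (2024). Our contribution is the observation that these ingredients identify every member under both attacks, with no case distinction and no estimate of a pivotal probability beyond symmetry.

## 2. The Setting - Two Attacks, One Definition

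**Threat model.** There are $N\ge 2$ deployed models, indexed by $[N]=\{1,\dots,N\}$. All fingerprints are inserted before deployment. A model that *carries* a fingerprint answers its key with the target response. All other models give a common, different answer.

The host holds a nonempty coalition $C\subseteq[N]$, chosen independently of the scheme's secret randomness. Models in $C$ are *members* and the others are *outsiders*. A fingerprint *fires* if the host answers its key with the target response. Our schemes generate the (key, response) pairs independently of their assignment to models, and query every key once in a fixed order.

**Quorum attacks.** The host uses a *quorum attack* if there is an integer $t\in\{1,\dots,|C|\}$ such that:

1. a fingerprint carried by fewer than $t$ members never fires;
2. a fingerprint carried by $s\ge t$ members fires with some probability $\theta_s\ge 1/2$, using fresh randomness for each query.

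Unanimous response is a quorum attack with $t=|C|$. Majority voting with $|C|$ odd is one with $t=(|C|+1)/2$.

Majority voting with $|C|$ even is also covered. Take $t=|C|/2$ if ties are settled by a fair coin or in favor of the target response. Take $t=|C|/2+1$ if they are settled against it or refused. Some convention on ties is necessary, since a pair that always defers to its first model reveals nothing about its second.

Throughout, $\delta\in(0,1)$ is the permitted error probability and
$$m=\lceil 3\ln(N/\delta)\rceil .$$
Both $e/4$ and $4/e^2$ are less than $e^{-1/3}$, so
$$(e/4)^m\le \delta/N\qquad\text{and}\qquad(4/e^2)^m\le\delta/N. \tag{1}$$

## 3. Strong Coalition Attacks - Identifying Every Member

**Proposition 3.1.** *For every integer $k\ge1$ there is a randomized scheme with $64k^2m$ fingerprints, depending only on $N$, $k$ and $\delta$, with the following property. For every coalition $C$ of at most $k$ models that uses a quorum attack, the scheme outputs exactly $C$ with probability at least $1-\delta$.*

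Taking $k=2K-1$ handles both attacks of OML's Proposition B.1 with a single scheme and $O(K^2\log(N/\delta))$ fingerprints in total. In the usual range $\delta\le1/2$ we have $\log_2(N/\delta)\le 2\log_2N\cdot\log_2(1/\delta)$. Proposition B.1 follows, and its $K^4\log K$ term is not needed.

*Proof of Proposition 3.1.* Let $L=8k$. The scheme has $Lm$ independent rounds. In each round:

1. Give every model an independent uniform label from $[L]$.
2. For each $\ell\in[L]$, insert a fresh fingerprint $F_\ell$ into the models with label at most $\ell$.
3. At test time, let $\ell^*$ be the least $\ell$ for which $F_\ell$ fires, or $L$ if none does. Give one point to every model with label $\ell^*$.

Output the models with at least $2m$ points in total. The scheme uses $L^2m=64k^2m$ fingerprints.

Consider one round. An outsider's label is independent of $\ell^*$, so it earns a point with probability $1/L$.

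Let $\lambda$ be the $t$-th smallest of the members' labels, counted with multiplicity. Then $F_\lambda$ is the first fingerprint carried by at least $t$ members. Hence, whatever the labels are, $\ell^*=\lambda$ with probability at least $1/2$. Some member has label $\lambda$, so by symmetry each member has it with probability at least $1/|C|\ge 1/k$. Each member therefore earns a point with probability at least $1/(2k)=4/L$.

Let $S_j$ be the total score of model $j$. The rounds are independent, so Markov's inequality gives
$$
\begin{aligned}
j\notin C:&\quad \mathbb P(S_j\ge 2m)\le 4^{-m}\,\mathbb E\,2^{S_j}=4^{-m}(1+1/L)^{Lm}\le (e/4)^m,\\
j\in C:&\quad \mathbb P(S_j< 2m)\le 4^{m}\,\mathbb E\,2^{-S_j}\le4^{m}(1-2/L)^{Lm}\le (4/e^2)^m.
\end{aligned}
$$
By (1), each model is misclassified with probability at most $\delta/N$. A union bound finishes the proof. $\square$

## 4. Worst-case Coalition Attacks - Identifying One Member

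**Threat model.** We now keep only the *marking assumption*: a fingerprint carried by every member fires, and one carried by no member does not. The answers may otherwise depend arbitrarily on the coalition's models, the queries and the host's own randomness. The host has no further information about the fingerprints of outsiders. Such a host can ignore all but one of its models, so only one member can be guaranteed.

**Proposition 4.1.** *For every integer $K\ge1$ there is a randomized scheme with $2Km\binom{2K^2}{K}$ fingerprints with the following property. For every coalition $C$ of at most $K$ models that obeys the marking assumption, the scheme outputs a nonempty subset of $C$ with probability at least $1-\delta$.*

OML's Proposition B.2 assumes $K\le\sqrt{N/2}$ and allows $O\big(\binom NK K\log(N/\delta)\big)$ fingerprints. Its assumption gives $\binom{2K^2}{K}\le\binom NK$, so it follows from Proposition 4.1.

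*Proof of Proposition 4.1.* Use $2Km$ independent rounds. In each round, give every model an independent uniform label from $[2K^2]$. For every set $A$ of $K$ labels, insert a fresh fingerprint $F_A$ into the models whose label lies in $A$.

Some such set contains all the members' labels, so some fingerprint fires. Let $A^*$ be the first set, in a fixed order, whose fingerprint fires. Give one point to every model whose label lies in $A^*$. Output the models with at least $2m$ points in total.

A fingerprint that fires is carried by a member, so the coalition earns at least one point per round. Some member therefore has at least $2Km/K=2m$ points and is output.

An outsider's labels are independent of all the sets $A^*$. Given these sets, an outsider $j$ earns points independently across rounds, each with probability $K/(2K^2)=1/(2K)$. Its score $S_j$ thus satisfies
$$\mathbb P(S_j\ge2m)\le4^{-m}\Big(1+\frac1{2K}\Big)^{2Km}\le(e/4)^m\le\delta/N .$$
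A union bound finishes the proof. $\square$

## 5. Alternative Views

### 5.1. Necessity: Would Elimination Be Enough?

For unanimous response alone it would. In that case COMP has a proof at least as short as ours and uses only $O(K\log(N/\delta))$ fingerprints. Our claim of simplicity concerns the full theorem, which includes majority voting.

For majority voting, the elimination step in the OML proof does not recover the whole coalition as written. That proof splits the models into $K+1$ parts, omits each part from one fingerprint, and discards a part when the fingerprint omitting it fires. Take $K=2$ and a coalition with one member in each of the three parts. Every fingerprint is carried by two of the three members and fires, so any discarded part contains a member. Proposition 3.1 shows that the stated theorem is nevertheless true.

### 5.2. Efficiency: Can Fewer Fingerprints Be Used?

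We do not claim that our bounds are optimal. When the threshold and the coalition size are known, tuned sampling achieves a dependence on the coalition size that is linear rather than quadratic (X. Cheng et al., 2021). Our scheme spends the extra factor on trying all $L$ densities in every round, which is what removes the tuning and the estimates that come with it.

Under the marking assumption, Tardos (2003) identifies one member with $O(K^2\log(N/\delta))$ fingerprints by a more delicate analysis. Nasery et al. (2025) obtain $O(2^KK^{K+1}\log(N/\delta))$ by counting points with independently assigned fingerprints. Proposition 4.1 improves neither bound and is included for its short proof.

## 6. Conclusion

Section 2 describes unanimous response and majority voting as two instances of a quorum attack. Section 3 shows that nested fingerprints make any such attack disclose, with probability at least $1/2$ per round, the label of a uniformly random member. Counting these disclosures identifies a coalition of size at most $k$ with $O(k^2\log(N/\delta))$ fingerprints. Section 4 changes the family of fingerprints and uses the same count to find one member under the marking assumption.

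## References

Aldridge, M., Johnson, O., and Scarlett, J. Group testing: An information theory perspective. arXiv:1902.06002, 2019.

Boneh, D. and Shaw, J. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory*, 44(5), 1998.

Chan, C. L., Jaggi, S., Saligrama, V., and Agnihotri, S. Non-adaptive group testing: Explicit bounds and novel algorithms. arXiv:1202.0206, 2012.

Chan, C. L., Cai, S., Bakshi, M., Jaggi, S., and Saligrama, V. Near-optimal stochastic threshold group testing. arXiv:1304.6027, 2013.

Cheng, X., Jaggi, S., and Zhou, Q. Generalized group testing. arXiv:2102.10256, 2021.

Cheng, Z., Contente, E., Finch, B., et al. OML: A primitive for reconciling open access with owner control in AI model distribution. arXiv:2411.03887, 2024.

Chor, B., Fiat, A., and Naor, M. Tracing traitors. In *CRYPTO*, 1994.

Damaschke, P. Threshold group testing. In *General Theory of Information Transfer and Combinatorics*, LNCS 4123, 2006.

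De Marco, G., Jurdziński, T., Kowalski, D. R., Różański, M., and Stachowiak, G. Subquadratic non-adaptive threshold group testing. *Journal of Computer and System Sciences*, 111, 2020.

Laarhoven, T. Asymptotics of fingerprinting and group testing: Capacity-achieving log-likelihood decoders. arXiv:1404.2825, 2014.

Mirza, W., Karamchandani, N., and Balachandran, N. Cascaded group testing. arXiv:2405.17917, 2024.

Nasery, A., Hayase, J., Brooks, C., Sheng, P., Tyagi, H., Viswanath, P., and Oh, S. Scalable fingerprinting of large language models. arXiv:2502.07760, 2025.

OML. Position: Can OpenAI be truly "open"? OML (Open, Monetizable, and Loyal AI) is what you need. Manuscript, Appendix B.2.

Shapley, L. S. and Shubik, M. A method for evaluating the distribution of power in a committee system. *American Political Science Review*, 48(3), 1954.

Tardos, G. Optimal probabilistic fingerprint codes. In *STOC*, 2003.
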